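# An Excluded-Simplex Theorem for Convex-Partitional Information Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear information design, a convex-partitional policy divides the state space into convex regions and reports the region containing the state. Chen, Lin, Tang and Tucker-Foltz showed that in dimension $m$ such policies keep a worst-case fraction $1/(m+1)$ of the optimal payoff, called the price of explainability (PoE). They asked when this fraction is independent of the dimension and the number of signals.

We answer this question for every class of priors, with densities and finite means, that is closed under conditioning on convex sets and taking affine marginals. Let $D$ be the largest number of vertices of an approximate simplex that these two operations can extract from a prior. We prove that the worst PoE among all priors so obtained lies between $(2D)^{-O(1)}$ and $16/D$. It follows that a closed class either has a constant PoE, or has PoE at most $1/(m+1)$ in every dimension $m$.

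The same method shows that the worst-case PoE of mixtures of $L$ log-concave priors, over all dimensions, is $\Theta(1/L)$. It also shows that any distribution with support of diameter $\Delta$, smoothed by Gaussian noise of standard deviation $\sigma$ in each coordinate, has PoE at least inverse polynomial in $1+\Delta/\sigma$.

## 1 Introduction

An information designer commits to a rule for reporting on an uncertain state, in order to influence a receiver's action (Kamenica and Gentzkow, 2011). The best rule may randomize, or give the same report in unrelated states, which makes it hard to explain or audit.

Chen et al. (2025) measured the cost of ruling this out when payoffs depend on the posterior mean. They proved that reporting a cell of a convex partition of $[0,1]^m$ secures a fraction $1/(m+1)$ of the optimum, and that no better bound holds in general. This guarantee says little about states with many attributes. Its tightness, however, comes from a special prior, of which the following is a variant.

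**Example 1.1.** An auditor inspects a firm that has one of $n$ equally likely types. The types are the vertices of a simplex, and the state is the firm's vertex plus very small noise. The auditor reports the true type with probability $0.9$ and a uniformly random type otherwise. Suppose that he is paid only at the $n$ posterior means that these reports induce.

Each of these means puts positive weight on every vertex. A convex region with such a mean and with non-negligible probability must therefore come close to every vertex, so it contains the center of the simplex in its interior. Only one region of a partition can do so. A convex partition thus earns only about $1/n$ of what the randomized rule earns.

The first open question of Chen et al. asks for structural conditions under which the PoE is independent of the dimension and the number of signals. We show that, up to conditioning and taking marginals, approximate simplices are the only obstruction.

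### 1.1 Our Contributions

Throughout, priors have a density and a finite mean. The designer's utility is any function of the posterior mean with values in $[0,1]$. Explainable means convex-partitional, and the explainable policy has the same signal budget as the benchmark.

**Overview of Results.** A *minor* of a prior is obtained by conditioning on a convex event and then keeping some affine statistics of the state. The *simplex number* $D(F)$ is the largest $n$ for which $F$ has a minor that approximates an $n$-vertex simplex, in the sense of Definition 2.2.

1. **A characterization** (Theorem 3.1). Every minor of $F$, including $F$ itself, has PoE at least $(2D(F))^{-O(1)}$. Some minor has PoE at most $16/D(F)$. Neither bound involves the dimension or the number of signals.

2. **A dichotomy** (Theorem 3.2). A minor-closed class has a constant PoE if and only if its simplex numbers are bounded. Otherwise its PoE is at most $1/(m+1)$ in every dimension $m$. So if such a class beats the worst-case bound in a single dimension, by any amount, it has a constant PoE in all dimensions.

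3. **Bounds for standard models** (Theorems 4.1 and 4.2). Mixtures of $L$ log-concave priors have PoE $\Omega(1/L)$ in every dimension. This order is attained by Gaussian mixtures in dimension $L-1$. Gaussian smoothing of an arbitrary bounded distribution also gives a dimension-free PoE.

These results rest on an approximate form of the $(m+1)$-pooling theorem that does not involve $m$. After giving up an $\varepsilon$ fraction of his payoff, the designer needs only $\mathrm{poly}(D(F),1/\varepsilon)$ signals inside each cell of a convex partition.

**Overview of Techniques.** Fix the posterior means of a scheme with $n$ signals and optimize their probabilities. The dual of this linear program assigns an affine function to each signal. Signals with different functions occupy different convex cells, so the difficulty is that many signals may share one function.

We break most of these ties by multiplying the utilities by independent random factors close to $1$. A large tie then requires one affine function to interpolate many random values. The probability of this event is bounded by the volume of a convex body associated with the cell. The cell itself depends on the random factors. We handle this by showing that it can be replaced by one of at most $3^n$ cells fixed in advance. When the volumes are small, we can repeatedly halve the number of signals per cell, with summable losses. The posterior means never move, so no continuity of the utility is needed.

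When a volume is large, we extract many affine functions, each of which sometimes far exceeds their average absolute value. We select some of them and condition on their sum exceeding a suitable multiple of that average. This event is convex, and on it typically just one selected function is large. That gives a simplex minor.

### 1.2 Additional Related Work

**Price of explainability.** The model, the simplex obstruction, and our last rounding step, which keeps the best signal of each cell, come from Chen et al. (2025). Bacchiocchi, Cesari and Colomboni (2026) determined the PoE of the one-dimensional uniform prior for every signal budget. We know of no published dimension-free guarantee for arbitrary utilities.

**Structure of optimal policies.** Bi-pooling is due to Kleiner, Moldovanu and Strack (2021) and Arieli et al. (2023). Kleiner et al. (2024) obtained $(m+1)$-pooling and connected it to power diagrams, using the duality of Dworczak and Kolotilin (2024); see also Wang (2026). Lemma 3.1 below is a finite-signal form of that duality. The partitions we construct are hierarchical power diagrams, which Whitmeyer (2026) studies as undominated finite summaries of information.

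**Discrepancy and Banach spaces.** Several of our ideas are borrowed from discrepancy theory:

- passing to a hereditary quantity (Lovász, Spencer and Vesztergombi, 1986);
- controlling repeated halving by volumes (Giannopoulos, 1997; Dadush et al., 2018);
- optimizing a random objective (Eldan and Singh, 2018).

The alternative between uniform integrability and almost disjointly supported functions goes back to Kadec and Pełczyński (1962) and Rosenthal (1973). Our extraction of simplex minors is a quantitative argument in their spirit, combined with convex conditioning.

## 2 Preliminaries

**The information design environment.** A *prior* is a probability distribution $F$ on some $\mathbb R^m$, $m\ge1$, with a density and a finite first moment. The designer has an interim utility $u:\mathbb R^m\to[0,1]$. A *$K$-signaling scheme* $\pi$ maps the state $\theta$, possibly at random, to one of at most $K$ signals. If signal $i$ has probability $p_i>0$ and posterior mean $\mu_i$, the designer earns
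$$U(\pi)=\sum_i p_i\,u(\mu_i).$$

A *convex partition* of a convex set is a finite family of convex subsets that cover it and have disjoint interiors. A policy is *$r$-pooling* if it reveals the state's cell in a convex partition of $\mathbb R^m$ and uses at most $r$ signals in each cell. It is *convex-partitional* if it is $1$-pooling.

**Price of explainability.** Let $\mathsf{OPT}_{F,u}(K)$ be the supremum of $U$ over $K$-signaling schemes, and let $\mathsf{OPT}^{\mathsf{convex}}_{F,u}(K)$ be its supremum over the convex-partitional ones. Define
$$\mathsf{PoE}(F)=\inf_{u,K}\frac{\mathsf{OPT}^{\mathsf{convex}}_{F,u}(K)}{\mathsf{OPT}_{F,u}(K)},\qquad \mathsf{PoE}(\mathcal C)=\inf_{F\in\mathcal C}\mathsf{PoE}(F).$$
Zero denominators are excluded, and $\mathsf{PoE}(\emptyset)=1$. Our lower bounds hold for all $u$, and our upper bounds use upper semicontinuous $u$.

**Minors and simplices.** The next definition describes restricting attention to a convex subpopulation and to a few linear scores.

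**Definition 2.1** (Minor). A *minor* of $F$ is obtained by conditioning $F$ on a convex set of positive probability and then applying a surjective affine map onto some $\mathbb R^d$, $d\ge1$. A class of priors is *minor-closed* if it contains all minors of its members.

Affine preimages of convex sets are convex, so a minor of a minor is a minor. Below, $\mathbb E[X;A]$ means $\mathbb E[X\mathbf 1_A]$.

**Definition 2.2** (Simplex number). Affine functions $h_1,\dots,h_n$ are *$\delta$-disjoint* under a prior $G$ if there is a random label $J\in[n]$, jointly distributed with $\theta\sim G$, such that $h_J(\theta)\ge0$ almost surely and
$$\mathbb E[h_i(\theta);J=i]=1,\qquad \mathbb E[\,|h_i(\theta)|;J\ne i]\le\delta\qquad\text{for all } i.$$
A prior on $\mathbb R^{n-1}$ is *$\delta$-simplicial* if it has $n$ such functions. The *simplex number* $D(F)$ is the largest $n\ge2$ for which $F$ has an $n^{-5}$-simplicial minor on $\mathbb R^{n-1}$. If there is none, $D(F)=1$.

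Clearly $D(F)\le m+1$, and taking a minor cannot increase $D$. For $\delta<1$, $\delta$-disjoint functions are linearly independent, because splitting according to $J$ gives $\mathbb E|\sum_i a_ih_i|\ge(1-\delta)\sum_i|a_i|$.

**Example 2.1** (Example 1.1 continued). Take a regular simplex with unit edges in $\mathbb R^{n-1}$ and barycentric coordinates $\beta=(\beta_1,\dots,\beta_n)$. Let $\theta$ be a uniformly random vertex plus $N(0,\sigma^2I)$ noise, where $4n^2\sigma\le1$. Let $J$ index the largest $\beta_j(\theta)$.

Each $\beta_j$ is $\sqrt2$-Lipschitz, and $e_J$ is a basis vector nearest to $\beta$ in $\ell_1$. Hence $\mathbb E\|\beta-e_J\|_1\le2n\sigma$. Since $\mathbb E\beta_j=1/n$, we get $\mathbb E[|\beta_j|;J\ne j]\le2n\sigma$ and $\mathbb E[\beta_j;J=j]\ge1/(2n)$. So this prior is $4n^2\sigma$-simplicial.

**Example 2.2** (Rare shocks). The vertices need not be equally likely. Let $\theta_i=B_i+p^2U_i$ for $i\in[m]$, where the $B_i$ are Bernoulli$(p)$, the $U_i$ are uniform on $[0,1]$, and all are independent. Let $J$ be the first $i$ with $B_i=1$, or $m+1$ if there is none. Suitable multiples of $\theta_1,\dots,\theta_m,1$ are $\delta$-disjoint with $\delta=mp/(1-p)^m$. By Lemma 3.6 below, independence of the coordinates therefore does not improve the worst-case bound $1/(m+1)$.

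**Standard facts.** Log-concavity is preserved by convex conditioning and by affine maps (Prékopa, 1973). Borell's lemma (1974) gives an absolute constant $C_0$ such that every log-concave real random variable $X\not\equiv0$ satisfies
$$\mathbb E\exp\Big(\frac{|X|}{C_0\,\mathbb E|X|}\Big)\le2,\qquad\text{and hence}\qquad(\mathbb EX^4)^{1/4}=O(\mathbb E|X|).\tag{1}$$
Constants are absolute unless stated otherwise. Relations between measurable functions hold almost everywhere.

## 3 Characterization of the Price of Explainability

**Theorem 3.1** (Excluded-simplex theorem). There is an absolute constant $C$ such that the following holds for every prior $F$, with $D=D(F)$.

- **PoE lower bound.** Every minor $G$ of $F$ has $\mathsf{PoE}(G)\ge(2D)^{-C}$. Moreover, under $G$, for every utility, every finite-signal scheme $\pi$ and every $\varepsilon\in(0,1)$, some $r$-pooling policy with $r\le(2D)^C\varepsilon^{-100}$ earns at least $(1-\varepsilon)U(\pi)$.
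- **PoE upper bound.** Some minor $G$ of $F$ has $\mathsf{PoE}(G)\le16/D$.

**Theorem 3.2** (Dichotomy). Let $\mathcal C$ be a minor-closed class of priors, and let $\mathcal C_m$ be the set of its members on $\mathbb R^m$. The following are equivalent:

1. $\mathsf{PoE}(\mathcal C)>0$.
2. The simplex numbers of the members of $\mathcal C$ are bounded.
3. $\mathsf{PoE}(\mathcal C_m)>1/(m+1)$ for at least one $m\ge1$.

### 3.1 Proof of Theorem 3.1: Lower Bound Part

We first reformulate the problem as a packing program. We then round packings under an assumption on certain volumes. Finally we derive that assumption from a bound on $D(F)$.

**Reformulation via packings.** A *target* is a pair $(\mu_i,u_i)$ with $\mu_i\in\mathbb R^m$ and $u_i>0$. A *packing* of targets $1,\dots,n$ in a convex set $Q$ consists of measurable functions $f_i\ge0$ with
$$\sum_i f_i\le\mathbf 1_Q,\qquad\int f_i(\theta)(\theta-\mu_i)\,dF=0\quad\text{for all }i.$$
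Target $i$ has *mass* $p_i=\int f_i\,dF$ and is *used* if $p_i>0$. The *value* of the packing is $\sum_iu_ip_i$. For every affine function $\ell$,
$$\int f_i\ell\,dF=p_i\,\ell(\mu_i).\tag{2}$$
The signals of a scheme $\pi$ that have positive probability and positive utility form a packing in $\mathbb R^m$ of value $U(\pi)$.

**Lemma 3.1.** Suppose that some packing in $Q$ uses all $n$ targets. Then there are an optimal packing $f$ and affine functions $\ell_i$ with $\ell_i(\mu_i)=u_i$ such that, with $V=\max\{0,\ell_1,\dots,\ell_n\}$:

1. The optimal value is $\int_QV\,dF$.
2. Group the targets into *classes* $S$ that share the same function $\ell_S$. The sets $Q_S=Q\cap\{V=\ell_S\}$, together with $Q_0=Q\cap\{V=0\}$, form a convex partition of $Q$, and $\sum_{i\in S}f_i=\mathbf 1_{Q_S}$.

The proof is in Appendix A.1.

**Halving the number of signals per cell.** Let $P$ be convex with $F(P)>0$, and let $g_1,\dots,g_k\ge0$ satisfy $\sum_ig_i\le\mathbf 1_P$. Define
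$$Y(P,g)=\Big\{\Big(\int g_i\ell\,dF\Big)_{i\in[k]}:\ \ell\text{ affine},\ \int_P|\ell|\,dF\le1\Big\}.$$
This is a compact, convex, symmetric subset of the unit $\ell_1$ ball of $\mathbb R^k$. The *volume numbers* of $F$ are
$$\rho_F(k)=\sup_{P,g}\ k\cdot\operatorname{Vol}_k\big(Y(P,g)\big)^{1/k}.$$

**Lemma 3.2** (Halving). Suppose that a packing in $Q$ uses $n\ge2$ targets and has value $v$. Let $k=\lceil n/2\rceil$, and let $\tau\in(0,1/2)$ satisfy $\tau^2\ge49\rho_F(k)$. Then there are a convex partition $Q_0,Q_1,\dots,Q_q$ of $Q$, a partition of the targets into nonempty sets $S_1,\dots,S_q$, and packings in $Q_1,\dots,Q_q$ such that:

- the packing in $Q_j$ uses at most $n/2$ targets, all from $S_j$;
- the total value is at least $(1-2\tau)v$.

*Proof.* Let $W\ge v$ be the optimal value for these targets in $Q$. Draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[1-\tau,1]$, and apply Lemma 3.1 with utilities $\xi_iu_i$. The perturbed optimal value lies in $[(1-\tau)W,W]$. The resulting packing therefore has true value at least $(1-\tau)W$.

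Call target $i$ *heavy* if $u_ip_i\ge\tau W/n$ in this packing. Discarding the other targets costs at most $\tau W$. It suffices to find a vector $\xi$ for which no class has $k$ heavy targets.

Consider pairs $H\subseteq S\subseteq[n]$ with $|H|=k$. A *witness* for $(H,S)$ is a convex set $P\subseteq Q$, with a packing $(g_i)_{i\in S}$ in $P$ of masses $\hat p_i$, such that
$$\sum_{i\in S}g_i=\mathbf 1_P,\qquad u_i\hat p_i\ge\tau W/n\quad\text{for }i\in H.$$
This definition does not involve $\xi$. Before drawing $\xi$, fix one witness for each pair that has one.

Suppose that under $\xi$ a class $S$ contains a set $H$ of $k$ heavy targets. The cell and packing of that class form a witness, so a witness $(P,g)$ for $(H,S)$ has been fixed. The set $P$ may differ from the actual cell. Let $\ell=\ell_S$. By (2),
$$\int g_i\ell\,dF=\hat p_i\,\xi_iu_i\qquad(i\in S).$$
Summing over $S$ gives $\int_P\ell\,dF\ge0$. Also $\int_P\ell_+\,dF\le\int_QV\,dF\le W$. Since $|\ell|=2\ell_+-\ell$, we obtain $\int_P|\ell|\,dF\le2W$. Hence
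$$\Big(\frac{\hat p_iu_i\,\xi_i}{2W}\Big)_{i\in H}\in Y\big(P,(g_i)_{i\in H}\big).\tag{3}$$

For a fixed pair, the set on the right is deterministic. The vector on the left is uniform on a box with all sides at least $\tau^2/(2n)$. So (3) has probability at most
$$\Big(\frac{\rho_F(k)}{k}\cdot\frac{2n}{\tau^2}\Big)^k\le\Big(\frac4{49}\Big)^k.$$
There are at most $3^n\le9^k$ pairs, and $(36/49)^k<1$. Some $\xi$ therefore avoids all the events (3). ∎

**Proposition 3.1.** Suppose that $\rho_F(k)\le(k_0/k)^a$ for all $k\ge k_0$, where $k_0\ge1$ and $a\in(0,1]$. With positive constants $C_a,c_a$ that depend only on $a$:

1. For every utility, finite-signal scheme $\pi$ and $\varepsilon\in(0,1)$, some $r$-pooling policy with $r\le C_ak_0\varepsilon^{-2/a}$ earns at least $(1-\varepsilon)U(\pi)$.
2. $\mathsf{PoE}(F)\ge c_a/k_0$.

*Proof.* For $j\ge1$, put $\tau_j=7(2^{2-j}k_0/r_0)^{a/2}$. Choose an integer $r_0=O_a(k_0\varepsilon^{-2/a})$ with $\sum_j2\tau_j\le\varepsilon$. This forces $\tau_j<1/2$ and $r_0\ge2k_0$.

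Start from the packing of $\pi$ in $\mathbb R^m$. Run stages $j=j_0,j_0-1,\dots,1$, where $2^{j_0}r_0$ exceeds the number of targets. Before stage $j$, every cell uses at most $2^jr_0$ targets. In stage $j$, apply Lemma 3.2 with $\tau_j$ to each cell that uses $n>2^{j-1}r_0$ targets. This is allowed because $\lceil n/2\rceil\ge2^{j-2}r_0\ge k_0$.

At the end, every cell uses at most $r_0$ targets, and at least a fraction $\prod_j(1-2\tau_j)\ge1-\varepsilon$ of the value remains. One further signal per cell covers the unassigned probability and has nonnegative utility. This proves the first claim.

For the second claim, the case $K=1$ is trivial. For $K\ge2$, keep only the $\lfloor(K+1)/3\rfloor\ge K/4$ signals that contribute most to $U(\pi)$, and run the procedure with $\varepsilon=1/2$. In each final cell that uses a target, keep the target that contributes most, and apply Lemma 3.1 to it alone. This splits the cell into two convex parts. One of them has the required mean and at least the previous mass. The resulting convex-partitional policy earns at least $U(\pi)/(8r_0)$.

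It remains to count cells. We claim that a cell using $n\ge1$ targets ends in at most $3n-1$ parts, while a cell using none stays whole. A final cell gives two parts. If Lemma 3.2 is applied with $q\ge2$, induction gives at most $1+\sum_j(3|S_j|-1)\le3n-1$ parts. If $q=1$, it gives at most $1+(3n/2-1)\le 3n-1$ parts. The policy thus has at most $3\lfloor(K+1)/3\rfloor-1\le K$ signals. ∎

**From large volumes to simplex minors.** The next lemma turns disjoint functions into a simplex, whatever the ambient dimension.

**Lemma 3.3.** Suppose that $R$ affine functions are $\delta$-disjoint under $G$, where $\delta<1$. If $2\le n\le\delta R/2$, then $G$ has a $\delta$-simplicial minor on $\mathbb R^{n-1}$.

*Proof.* Number the labels so that $1,\dots,n-1$ are the least likely. Their total probability is at most $\delta/2$. Merge all other labels into label $n$, and let $h_n$ be the constant $1/\Pr[J=n]$. Then
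$$\mathbb E[h_n;J\ne n]\le\frac{\delta/2}{1-\delta/2}\le\delta,$$
so $h_1,\dots,h_n$ are $\delta$-disjoint. They are linearly independent, so $\theta\mapsto(h_1(\theta),\dots,h_{n-1}(\theta))$ is onto $\mathbb R^{n-1}$. The image of $G$ is the required minor. ∎

The following two lemmas are proved in Appendices A.2 and A.3. The first is used twice in the proof of the second.

**Lemma 3.4.** There is an absolute constant $C_1$ with the following property. Let $P$ be convex, let $g_1,\dots,g_k\ge0$ satisfy $\sum_ig_i\le\mathbf 1_P$, and let $h_1,\dots,h_k$ be affine functions with
$$\int g_ih_i\,dF\ge1,\qquad\int_P|h_i|\,dF\le k^{19/20}\qquad\text{for all }i.$$
Then $k\le(2D(F))^{C_1}$.

**Lemma 3.5.** There is an absolute constant $C_2$ such that $\rho_F(k)\le k^{-1/50}$ whenever $k\ge(2D(F))^{C_2}$.

Let $G$ be a minor of $F$. Since $D(G)\le D$, Lemma 3.5 lets us apply Proposition 3.1 to $G$ with $a=1/50$ and $k_0=(2D)^{C_2}$. As $2D\ge2$, constant factors can be absorbed into the exponent. This proves the lower bound part of Theorem 3.1.

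### 3.2 Proof of Theorem 3.1: Upper Bound Part

We show that the obstruction in Example 1.1 survives the noise and the unequal weights that Definition 2.2 allows.

**Lemma 3.6.** Let $n\ge2$, let $G$ be a $\delta$-simplicial prior on $\mathbb R^{n-1}$, and suppose that $\alpha=n^2\sqrt\delta$ lies in $(0,1/4]$. There is a finitely supported utility under which every convex-partitional policy earns at most $\frac{1+6\alpha}{n}\,\mathsf{OPT}_{G,u}(n)$. In particular, $\mathsf{PoE}(G)\le(1+6\alpha)/n$.

*Proof.* Let $h=(h_1,\dots,h_n)$ and $J$ be as in Definition 2.2. The $h_i$ form a basis of the affine functions. So $h$ maps $\mathbb R^{n-1}$ bijectively onto a hyperplane $\{y:\langle a,y\rangle=1\}$. Note that $\delta=\alpha^2/n^4\le\alpha/(2n)$.

Consider the scheme that draws $J$ given $\theta$, reports it with probability $1-\alpha$, and otherwise reports a uniformly random label. Let signal $i$ have probability $p_i$ and mean $\mu_i$. Then
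$$\big|\,p_ih_j(\mu_i)-(1-\alpha)\mathbf 1\{i=j\}-\alpha/n\,\big|\le\delta.\tag{4}$$
The unique largest coordinate of $h(\mu_i)$ is the $i$th, so the $\mu_i$ are distinct. Let $\lambda=\min_ip_i$. Set $u(\mu_i)=\lambda/p_i$, and $u=0$ elsewhere. The scheme earns $n\lambda$.

Now take a convex partition. The mean of a cell of positive probability is interior to that cell, so at most $n$ cells earn anything. Let a cell $P$ have mean $\mu_i$ and probability $tp_i$, so that it earns $t\lambda$. By (4),
$$\int_Ph_i\,dG\ge t(1-\alpha),\qquad\int_Ph_j\,dG\ge\frac{t\alpha}{2n}\quad\text{for every }j.\tag{5}$$
Since $\mathbb E|h_i|\le1+\delta$, the first inequality gives $t\le1+2\alpha$.

Call a point $\theta$ *$j$-pure* if $h_j(\theta)>2n\sum_{l\ne j}|h_l(\theta)|$. Suppose that, for some $j$, the cell $P$ has no $j$-pure point. Splitting according to whether $J=j$ gives
$$\int_Ph_j\,dG\le\delta+2n(n-1)\delta\le2n^2\delta.$$
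By (5), this implies $t\le4\alpha/n$.

Otherwise $P$ contains a $j$-pure point $\theta^j$ for every $j$. The matrix $M$ with columns $h(\theta^j)/h_j(\theta^j)$ satisfies $\|M-I\|_{1\to1}<1/(2n)$. So $M$ is invertible, and the all-ones vector $\mathbf 1$ satisfies
$$\|M^{-1}\mathbf 1-\mathbf 1\|_1\le\frac n{2n-1}<1.$$
Thus $\mathbf 1$ is a combination of the independent vectors $h(\theta^j)$ with strictly positive coefficients. It follows that $\langle a,\mathbf 1\rangle>0$, and that the point $h^{-1}(\mathbf 1/\langle a,\mathbf 1\rangle)$ is interior to $P$. This point does not depend on $P$, so at most one cell is of this kind.

The partition therefore earns at most $(1+2\alpha)\lambda+n\cdot(4\alpha/n)\lambda=(1+6\alpha)\lambda$. ∎

If $D\ge16$, apply Lemma 3.6 to a $D^{-5}$-simplicial minor on $\mathbb R^{D-1}$. Here $\alpha=D^{-1/2}\le1/4$, so its PoE is at most $3/D$. If $D<16$, the bound $16/D$ is trivial. This completes the proof of Theorem 3.1.

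### 3.3 Proof of Theorem 3.2

Condition 2 implies condition 1 by Theorem 3.1. Condition 1 implies condition 3 by taking $m$ large.

Suppose that condition 2 fails, and fix $m\ge1$ and $\delta\in(0,1)$. The class contains $R^{-5}$-simplicial priors on $\mathbb R^{R-1}$ for arbitrarily large $R$. Choose one with $R^{-5}\le\delta$ and $m+1\le\delta R/2$. By Lemma 3.3, $\mathcal C_m$ contains a $\delta$-simplicial prior. Letting $\delta\to0$ in Lemma 3.6 gives $\mathsf{PoE}(\mathcal C_m)\le1/(m+1)$. So condition 3 fails. ∎

## 4 Better PoE under Mixture and Smoothed Priors

For specific models we can estimate the volume numbers directly and obtain explicit exponents.

**Theorem 4.1** (Mixtures).

- **PoE lower bound.** In every dimension, every mixture of $L$ priors with log-concave densities has PoE $\Omega(1/L)$. Under such a prior, $O(L/\varepsilon^8)$-pooling policies attain a fraction $1-\varepsilon$ of the payoff of any finite-signal scheme.
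- **PoE upper bound.** For $L\ge2$, the class of mixtures of $L$ Gaussians on $\mathbb R^{L-1}$ has PoE at most $1/L$.

**Theorem 4.2** (Smoothed priors). Let $F$ be the law of $X+\sigma Z$, where $\sigma>0$, $X$ has an arbitrary distribution with support of diameter at most $\Delta$, and $Z\sim N(0,I)$ is independent of $X$. In every dimension,
$$\mathsf{PoE}(F)=\Omega\big((1+\Delta/\sigma)^{-16}\big).$$
A polynomial loss is necessary: for $\Delta=1$ and every $\sigma\in(0,1)$, some prior of this form has PoE $O(\sigma^{1/7})$.

Both lower bounds follow from one lemma, proved in Appendix B. Call a prior *$\kappa$-regular* if
$$\mathbb E[\ell^4\mid P]^{1/4}\le\kappa\,\mathbb E[\,|\ell|\mid P]$$
for every affine $\ell$ and every convex $P$ of positive probability.

**Lemma 4.1.** If $F$ is a mixture of $L$ $\kappa$-regular priors, then $\rho_F(k)\le24\kappa^2(L/k)^{1/4}$ for all $k\ge L$.

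Proposition 3.1 then applies with $a=1/4$ and $k_0=24^4\kappa^8L$.

*Proof of Theorem 4.1.* By (1), log-concave priors are $O(1)$-regular, which gives the lower bound part. For the upper bound, take $n=L$ and $\sigma\to0$ in Example 2.1, and apply Lemma 3.6. ∎

*Proof of Theorem 4.2.* Rescale so that $\sigma=1$. It suffices to show that $F$ is $O(1+\Delta^2)$-regular. Fix a convex set $P$ of positive probability, and let $\nu_x$ be $N(x,I)$ conditioned on $P$. Conditioned on $P$, the prior is a mixture of the $\nu_x$ with $x$ in the support of $X$.

The function $\Lambda(x)=\log\int_Pe^{\langle x,\theta\rangle-|\theta|^2/2}\,d\theta$ has Hessian $\operatorname{Cov}(\nu_x)$. By the inequality of Brascamp and Lieb (1976), $N(x,I)$ conditioned on a convex set has covariance at most $I$. For $x,x'$ in the support of $X$, this gives
$$\mathrm{KL}(\nu_x\|\nu_{x'})=\Lambda(x')-\Lambda(x)-\langle\nabla\Lambda(x),x'-x\rangle\le\Delta^2/2.$$

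Let $\ell\ne0$ be affine. Apply the entropy inequality $\mathbb E_{\nu_x}\varphi\le\mathrm{KL}(\nu_x\|\nu_{x'})+\log\mathbb E_{\nu_{x'}}e^\varphi$ to $\varphi=|\ell|/(C_0\mathbb E_{\nu_{x'}}|\ell|)$. By (1), we get $\mathbb E_{\nu_x}|\ell|\le O(1+\Delta^2)\,\mathbb E_{\nu_{x'}}|\ell|$. Using (1) again, with $x$ ranging over the support of $X$,
$$\mathbb E[\ell^4\mid P]^{1/4}\le O(1)\sup_x\mathbb E_{\nu_x}|\ell|\le O(1+\Delta^2)\inf_x\mathbb E_{\nu_x}|\ell|\le O(1+\Delta^2)\,\mathbb E[\,|\ell|\mid P].$$

For the last claim, let $n=\lfloor(4\sigma)^{-1/7}\rfloor$. The claim is trivial if $n<16$. Otherwise the prior of Example 2.1 is $n^{-5}$-simplicial, and Lemma 3.6 bounds its PoE by $3/n$. ∎

## 5 Conclusions

For minor-closed classes of priors, convex-partitional policies have a dimension-free price of explainability exactly when the class excludes large approximate simplices. For log-concave mixtures, the number of components takes the place of the dimension.

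Three questions remain open:

- The exponent in Theorem 3.1 is large and has not been optimized. Is the PoE always $\Omega(1/D(F))$?
- Our upper bound concerns a minor of $F$, and we do not claim it for $F$ itself. What determines the PoE of a single prior?
- The rounding solves a sequence of convex programs, but we have not analyzed their numerical precision. Under what access to the prior can it be carried out in polynomial time?

## Appendix A. Omitted Proofs in Section 3

### A.1 Proof of Lemma 3.1

For $\lambda_1,\dots,\lambda_n\in\mathbb R^m$, let $\ell_i(\theta)=u_i+\langle\lambda_i,\theta-\mu_i\rangle$, and consider the Lagrangian $\sum_i\int f_i\ell_i\,dF$. The set $\{f\ge0:\sum_if_i\le\mathbf 1_Q\}$ is convex and weak-* compact in $L^\infty(F)^n$. The Lagrangian is affine in $\lambda$. It is linear and weak-* continuous in $f$, because $F$ has a finite first moment. An optimal packing therefore exists, and by the minimax theorem its value equals $\inf_\lambda\int_QV\,dF$.

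This infimum is attained. Each $\mu_i$ is the mean of a nonzero, absolutely continuous part of $F$ on $Q$. Hence $\int_Q\langle w,\theta-\mu_i\rangle_+\,dF>0$ for every unit vector $w$. By compactness of the sphere, the continuous function $\lambda\mapsto\int_QV\,dF$ is at least a positive multiple of $\max_i|\lambda_i|$, so it has a minimizer.

At optimal $f$ and $\lambda$, the function $V-\sum_if_i\ell_i$ is nonnegative on $Q$ and has integral zero there. So, almost everywhere on $Q$, $f_i>0$ implies $\ell_i=V$, and $V>0$ implies $\sum_if_i=1$. No $\ell_i$ is identically zero, since $u_i>0$. Distinct affine functions agree only on a hyperplane or nowhere. This gives the second claim. ∎

### A.2 Proof of Lemma 3.4

By enlarging $C_1$, we may assume that $k$ exceeds any given absolute constant. Define
$$N=\frac1k\sum_{j=1}^k|h_j|,\qquad E_i(t)=\{\theta\in P:h_i>tN\},\qquad b_i(t)=\int_{E_i(t)}h_i\,dF.$$
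The function $N$ is convex, and each $b_i$ is nonincreasing for $t\ge0$.

**Step 1: Choosing a scale.** We have $\sum_i\int g_iN\,dF\le\int_PN\,dF\le k^{19/20}$. So at least $k/2$ indices satisfy $\int g_iN\,dF\le2k^{-1/20}$. For these indices and $0\le t\le k^{1/20}/4$,
$$k\ \ge\ b_i(t)\ \ge\ \int g_i(h_i-tN)\,dF\ \ge\ \tfrac12.$$

Let $B=k^{1/4000}$, and let $t_a=k^{1/40}B^a$ for $a=0,\dots,80$. All these values are at most $k^{1/20}/4$. Each of our indices therefore has some $a<80$ with $b_i(t_a)\le(2k)^{1/80}b_i(t_{a+1})$.

Group the indices by $a$ and by the dyadic interval containing $b_i(t_{a+1})$. The largest group $\Gamma$ has size $\Omega(k/\log k)$. It comes with numbers $t\ge k^{1/40}$ and $w>0$ such that
$$b_i(Bt)\ge w,\qquad b_i(t)\le2(2k)^{1/80}w\qquad(i\in\Gamma).$$

**Step 2: Choosing functions with little overlap.** Let $R=\lfloor B/2\rfloor$. For $I\subseteq\Gamma$ of size $R$, put
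$$\eta(I)=\sum_{\substack{i,j\in I\\ i\ne j}}\int_{E_i(t)}|h_j|\,dF.$$
For every $i$,
$$\sum_{j=1}^k\int_{E_i(t)}|h_j|\,dF=k\int_{E_i(t)}N\,dF\le\frac{k\,b_i(t)}t.$$
A uniformly random $I$ thus satisfies
$$\mathbb E\,\eta(I)\le\frac{R^2k}{|\Gamma|-1}\cdot\frac{2(2k)^{1/80}w}{t}=O\big(R^2k^{-1/80}\log k\big)\,w\le\frac w{4R},$$
where the last step uses $R^3\le k^{3/4000}$. Fix $I$ with $\eta:=\eta(I)\le w/(4R)$.

**Step 3: Conditioning.** Let
$$Q=\Big\{\theta\in P:\ \sum_{i\in I}h_i>RtN\Big\}.$$
This set is convex because $N$ is convex. Partition it into sets $A_i$, $i\in I$, according to which $h_i$ is largest, breaking ties by index. Then $A_i\subseteq E_i(t)$. So $h_i\ge0$ on $A_i$, and
$$\int_{Q\setminus A_i}|h_i|\,dF\le\eta.$$

Next let $r_i=\sum_{j\in I\setminus\{i\}}|h_j|$. At a point of $E_i(Bt)$ where $r_i<h_i/2$, the function $h_i$ is strictly the largest, and
$$\sum_{j\in I}h_j>h_i/2>BtN/2\ge RtN.$$
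Such a point lies in $A_i$. On the rest of $E_i(Bt)$ we have $h_i\le2r_i$, so that part contributes at most $2\eta$ to $b_i(Bt)$. Hence
$$\int_{A_i}h_i\,dF\ge w-2\eta\ge w/2.$$

In particular $F(Q)>0$. After rescaling, the $R$ functions $(h_i)_{i\in I}$ are $(1/R)$-disjoint under $F$ conditioned on $Q$.

Take $n=\lfloor(R/2)^{1/6}\rfloor\ge2$ and $\delta=n^{-5}$. Then $\delta\ge1/R$ and $n\le\delta R/2$, so Lemma 3.3 gives $D(F)\ge n$. Since $k=O(n^{24000})$, the lemma follows. ∎

### A.3 Proof of Lemma 3.5

Let $k\ge(2D(F))^{C_2}$, where $C_2$ is sufficiently large. Put $\rho=k^{-1/50}$ and $s=\lceil k^{3/5}\rceil$. Suppose, for a contradiction, that some $Y=Y(P,g)\subseteq\mathbb R^k$ has volume at least $(\rho/k)^k$.

**Step 1: Maxima grow slowly.** We claim that all affine $\ell_1,\dots,\ell_s$ with $\int_P|\ell_j|\,dF\le1$ satisfy
$$\int_P\max_j|\ell_j|\,dF\le s^{2/3}.\tag{6}$$
Suppose not, and partition $P$ into sets $A_j$ according to which $|\ell_j|$ is largest. The numbers $\int_{A_j}|\ell_j|\,dF$ are at most $1$ and sum to more than $s^{2/3}$. So at least $s^{2/3}/2$ of them are at least $s^{-1/3}/2$.

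For each such $j$, choose the sign of $h_j=\pm4s^{1/3}\ell_j$ so that $\int_{A_j\cap\{h_j>0\}}h_j\,dF\ge1$. We also have
$$\int_P|h_j|\,dF\le4s^{1/3}\le(s^{2/3}/2)^{19/20}.$$
Lemma 3.4, applied with the indicators of the sets $A_j\cap\{h_j>0\}$, gives $s^{2/3}/2\le(2D(F))^{C_1}$. This is false for large $C_2$, which proves (6).

**Step 2: Constructing affine functions.** Let $y$ be uniform on $Y$. For each $y$, choose an affine $\ell_y$ with
$$\int_P|\ell_y|\,dF\le1,\qquad\int g_i\ell_y\,dF=y_i\quad(i\in[k]).$$
Taking the one with the shortest coefficient vector makes this choice bounded and Borel. Let $T=(\mathbb E\,yy^\top)^{1/2}$ and $z=T^{-1}y$, so that $\mathbb E\,zz^\top=I$. Define
$$h_i(\theta)=\mathbb E[z_i\,\ell_y(\theta)],\qquad d_i=\int g_ih_i\,dF=\mathbb E[z_iy_i]=T_{ii}.$$
Each $h_i$ is affine, and each $d_i$ is positive.

**Step 3: Many $d_i$ are large.** The entropy of $y$ is $\log\operatorname{Vol}(Y)$, and Gaussians maximize entropy for a given covariance. Together with Hadamard's inequality, this gives
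$$\prod_id_i\ \ge\ \det T\ \ge\ (2\pi e)^{-k/2}(\rho/k)^k.$$
Each $y_i$ is log-concave, so (1) gives $d_i\le(\mathbb Ey_i^2)^{1/2}=O(\mathbb E|y_i|)$. Since $\|y\|_1\le1$, we get $\sum_id_i=O(1)$.

Let $k'=\lfloor k/2\rfloor$, and let $d_*$ be the $(k'+1)$st largest $d_i$. By AM–GM, the $k'$ largest have product at most $(O(1)/k)^{k'}$. Hence $(kd_*)^{k-k'}\ge(c\rho)^k$ for an absolute constant $c\in(0,1)$. So more than $k/2$ indices satisfy
$$d_i\ge(c\rho)^2/k.\tag{7}$$

**Step 4: Most $h_i$ are small.** Let $y^1,\dots,y^s$ be independent copies of $y$, and put $M(\theta)=\mathbb E\max_j|\ell_{y^j}(\theta)|$. By (6), $\int_PM\,dF\le s^{2/3}$. Write
$$\ell_y=\ell'_y+\ell''_y,\qquad \ell'_y=\ell_y\mathbf 1\{|\ell_y|\le2M\}.$$

Fix $\theta$. By Markov's inequality, any $s-1$ of the values $|\ell_{y^j}(\theta)|$ are all at most $2M(\theta)$ with probability at least $1/2$. Consider the $s$ disjoint events in which the $j$th value, and no other, exceeds $2M(\theta)$. Summing over them gives
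$$M(\theta)\ge\tfrac s2\,\mathbb E|\ell''_y(\theta)|.$$
So $\zeta(y)=\int_P|\ell''_y|\,dF$ satisfies $0\le \zeta\le1$ and $\mathbb E\,\zeta\le2s^{-1/3}$. By Cauchy–Schwarz,
$$\frac1k\sum_i\int_P\big|\mathbb E[z_i\ell''_y]\big|\,dF\le\mathbb E\Big[\frac{\|z\|_1}k\,\zeta\Big]\le\Big(\frac{\mathbb E\|z\|_2^2}k\Big)^{1/2}(\mathbb E\,\zeta^2)^{1/2}\le\sqrt2\,s^{-1/6}.$$

For the bounded part, Bessel's inequality gives $\sum_i\big(\mathbb E[z_i\ell'_y(\theta)]\big)^2\le4M(\theta)^2$. Hence
$$\frac1k\sum_i\int_P\big|\mathbb E[z_i\ell'_y]\big|\,dF\le\frac{2s^{2/3}}{\sqrt k}.$$
Both bounds are $O(k^{-1/10})$. So at least $3k/4$ indices satisfy
$$\int_P|h_i|\,dF=O(k^{-1/10}).\tag{8}$$

**Step 5: The contradiction.** At least $k/4$ indices satisfy both (7) and (8). For them, $\tilde h_i=h_i/d_i$ has $\int g_i\tilde h_i\,dF=1$ and
$$\int_P|\tilde h_i|\,dF=O(k^{9/10}\rho^{-2})=O(k^{0.94})\le(k/4)^{19/20}.$$
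Lemma 3.4 gives $k/4\le(2D(F))^{C_1}$, which is false for large $C_2$. ∎

## Appendix B. Omitted Proofs in Section 4

*Proof of Lemma 4.1.* Fix $P$ and $g_1,\dots,g_k$. Write the restriction of $F$ to $P$ as $\sum_{l=1}^Lw_l\nu_l$, where $\nu_l$ is the $l$th component conditioned on $P$. Components with no mass in $P$ may be dropped, since this only improves the bound. Put
$$N_l(\ell)=w_l(\mathbb E_{\nu_l}\ell^2)^{1/2},\qquad q_{il}=\mathbb E_{\nu_l}g_i,$$
so that $\sum_iq_{il}\le1$.

Let $\ell$ be affine with $\int_P|\ell|\,dF\le1$. Regularity gives $\sum_lN_l(\ell)\le\kappa$. Hölder's inequality, $g_i\le1$ and regularity give
$$\Big|\int g_i\ell\,dF\Big|\le\kappa\sum_lq_{il}^{3/4}N_l(\ell).\tag{9}$$
Inequality (9) is homogeneous, so it holds for every affine $\ell$.

The positive integers $a_l=\lfloor LN_l(\ell)/\kappa\rfloor+1$ satisfy
$$\sum_la_l\le2L,\qquad\sum_l\frac{N_l(\ell)^2}{a_l}\le\frac{\kappa^2}L.\tag{10}$$
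At most $\binom{2L}{L}\le4^L$ vectors $a$ of positive integers satisfy the first condition. For each of them, the second condition defines an ellipsoid of affine functions. Let $\mathcal E_a\subseteq\mathbb R^k$ be its image under $\ell\mapsto(\int g_i\ell\,dF)_i$. The ellipsoids $\mathcal E_a$ cover $Y(P,g)$.

By (9), (10) and Cauchy–Schwarz, every $y\in\mathcal E_a$ has
$$|y_i|\le\sigma_i:=\kappa^2\Big(\sum_l\frac{a_l}L\,q_{il}^{3/2}\Big)^{1/2}.$$
The function $x\mapsto x^{2/3}$ is subadditive and concave, so
$$\sum_i\sigma_i^{4/3}\le\kappa^{8/3}\sum_l\Big(\frac{a_l}L\Big)^{2/3}\sum_iq_{il}\le\kappa^{8/3}\,2^{2/3}L^{1/3}.$$
By AM–GM, $(\prod_i\sigma_i)^{1/k}\le\sqrt2\,\kappa^2L^{1/4}k^{-3/4}$.

The Euclidean unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hadamard's inequality therefore gives $\operatorname{Vol}(\mathcal E_a)\le(2\pi e/k)^{k/2}\prod_i\sigma_i$. Summing over $a$, we obtain, for $k\ge L$,
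$$k\operatorname{Vol}\big(Y(P,g)\big)^{1/k}\le4^{L/k}\sqrt{4\pi e}\;\kappa^2(L/k)^{1/4}\le24\kappa^2(L/k)^{1/4}.\qquad∎$$
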